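# Sharp Risk Bounds of Learning Processes for a Single Path of a Lévy Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Tao (2013) stated covering-number risk bounds for samples drawn from a Lévy process. Their argument treats the samples as independent, and the bounds fail when the samples lie on one path. In this paper, we obtain risk bounds that hold on one path, for every Lévy process, all deterministic sampling times and bounded measurable losses. The sampling times enter through an overlap number $\kappa$, which equals one for equal gaps. For a class of VC dimension $d$, the empirical risk is uniformly within $O(\sqrt{\kappa d/N}\,\ln(1+d))$ of the averaged conditional risk. The bound involves no mixing coefficient, no sequential complexity and no logarithm of $N$. We show that its dependence on $N$ and $\kappa$ is optimal, and that $\kappa=o(N)$ is necessary and sufficient for distribution-free convergence. The bound extends to classes of polynomial entropy, for which the factor $\ln(1+d)$ cannot in general be removed.

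**Keywords:** Lévy process, risk bound, symmetrization, covering number, chaining, irregular sampling

## 1. Introduction

Classical risk bounds rest on the fact that a sample can be exchanged with a ghost sample without changing the joint law (Vapnik and Chervonenkis, 1971). Along a stochastic process this is usually impossible, because changing one sample changes the law of the later ones. Mixing assumptions restore approximate independence (Yu, 1994; Mohri and Rostamizadeh, 2010), but samples from a Lévy path on a fixed interval do not decorrelate as their number grows.

Zhang and Tao (2013, Theorem 12) considered Lévy processes with bounded jumps and losses with bounded partial derivatives. They bounded the probability that the uniform deviation exceeds a discrepancy $\Sigma_N^{(*)}$ plus $\xi$ by a covering number times $e^{-cN}$. Their deviation inequality is derived for independent vectors, so it applies when each sample comes from a fresh path. Proposition 1 below shows that the conclusion is false on one path.

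The closest results that are valid on one path are those of Rakhlin et al. (2015) and Kuznetsov and Mohri (2018). They center each loss at its conditional expectation, as we do, and they allow arbitrary dependence. The price is a *sequential* complexity, whose worst-case value gives no convergence even for half-lines. Kuznetsov and Mohri use a distribution-dependent version, but we know of no bound on it in terms of ordinary covering numbers that holds for all Lévy processes.

Ordinary complexities are known to suffice for smoothed data, whose conditional laws are uniformly dominated by one probability measure (Block et al., 2024). Blanchard et al. (2026) showed that a condition of this kind is necessary when an adversary chooses the conditional laws from a given family. The transition laws of a Lévy process never satisfy it, since the translates of a measure are not tight. There are also uniform martingale bounds for integrated processes and families of kernel type (Wang and Chan, 2014). To our knowledge, no earlier result gives the rate $N^{-1/2}$ for all VC classes and all Lévy processes, even for equal gaps.

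### 1.1 Overview of Main Results

Let $\Delta_N$ be the uniform distance between the empirical risk and the averaged conditional risk. Our main result, Theorem 6, concerns classes whose uniform $L_2$ entropy is at most $d\varepsilon^{-p}$ with $p<2$. It states that, with probability at least $1-e^{-u}$,
$$\Delta_N\le C_p\sqrt{\frac{\kappa(d+u)}{N}}\,\ln(1+d+u).$$
Nothing is assumed about the characteristic triplet, the dimension or the continuity of the losses. Theorem 7 treats arbitrary bounded classes in the form sought by Zhang and Tao. Theorem 9 characterizes the sampling times for which convergence holds. Theorem 10 shows that the order $\sqrt{\kappa d/N}$ is attained, and that no smaller power of $\ln(1+d)$ works for all $p<2$.

The proof builds ghost samples from later increments of the same path, and combines chaining with conditioning on more and more points of that path. Several ingredients are known. Conditional copies are standard in decoupling (de la Peña and Giné, 1999), and the coloring of dependent terms follows Janson (2004). Chaining with covers obtained from random subsamples goes back to Dudley (1978). Conditioning a Lévy process on future values was studied by Jacod and Protter (1988).

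### 1.2 Organization of the Paper

Section 2 sets up the problem and Section 3 introduces the overlap number. Section 4 contains the symmetrization and deviation results. The risk bounds are in Section 5, their optimality is analyzed in Section 6, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Problem Setup

Let $\{Z_t\}_{t\ge0}$ be a Lévy process in $\mathbb R^K$, and let $\mu_h$ be the law of $Z_h$. We allow finitely many independent copies of the process, called *paths*. A *design* assigns deterministically to each $n\le N$ a path, a sampling time $t_n$ and an *anchor* $s_n\in[0,t_n)$. On the path assigned to $n$, put
$$h_n:=t_n-s_n,\qquad W_n:=(Z_{s_n},Z_{t_n}).$$
There are two basic cases:

- *Independent sampling:* each $n$ has its own path, and $s_n=0$.
- *Single-path sampling:* there is one path, $0=t_0<t_1<\dots<t_N$, and $s_n=t_{n-1}$.

Let $\mathcal F$ be a class of Borel functions $\mathbb R^{2K}\to[0,1]$. We take it countable, so that all suprema and selections below can be made measurable. This covers losses $\ell(g(\mathbf x_{t_n}),\mathbf y_{t_n})$, which depend only on the current state, as well as forecasting losses $\ell(g(Z_{s_n}),Z_{t_n})$. Define
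$$\mathrm E_Nf:=\frac1N\sum_{n=1}^N f(W_n),\qquad P_nf:=\int f(Z_{s_n},Z_{s_n}+x)\,\mu_{h_n}(dx),\qquad \bar Pf:=\frac1N\sum_{n=1}^NP_nf,$$
$$\Delta_N:=\sup_{f\in\mathcal F}|\mathrm E_Nf-\bar Pf|.$$
Any empirical risk minimizer $f_N$ satisfies $\bar Pf_N\le\inf_f\bar Pf+2\Delta_N$.

Suppose that the losses depend only on the current state and that all $t_n\in[T_1,T_2]$. Write $\mathrm E_tf:=\mathrm Ef(Z_t)$. With $t$ ranging over $[T_1,T_2]$, set
$$\Sigma_N^{(*)}:=\sup_t\frac1N\sum_{n=1}^N\sup_f|\mathrm E_{t_n}f-\mathrm E_tf|,\qquad \widetilde\Sigma_N:=\sup_{f,t}|\mathrm E_tf-\bar Pf|.$$
The first is the discrepancy of Zhang and Tao. The second is a conditional discrepancy of the kind used by Kuznetsov and Mohri. By the triangle inequality,
$$\Big|\sup_{f,t}|\mathrm E_tf-\mathrm E_Nf|-\widetilde\Sigma_N\Big|\le\Delta_N. \tag{1}$$
A bound on $\Delta_N$ therefore controls the quantity studied by Zhang and Tao from both sides. Under independent sampling, $\widetilde\Sigma_N\le\Sigma_N^{(*)}$. On one path, $\widetilde\Sigma_N$ cannot be replaced by $\Sigma_N^{(*)}$.

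**Proposition 1** *Let $Z$ be a Poisson process of rate $0.1$, let $[T_1,T_2]=[1,2]$, and let $\mathcal F$ consist of $f(z)=e^{-z^2}$. Under single-path sampling, for every $N$,*
$$\Sigma_N^{(*)}<0.19\quad\text{and}\quad\Pr\Big\{\inf_t\,(\mathrm E_tf-\mathrm E_Nf)>0.45\Big\}\ge1-e^{-0.1}.$$

**Proof.** We have $e^{-0.2}\le\mathrm E_tf\le1$ on $[1,2]$, while $\mathrm E_Nf\le e^{-1}$ on the event $Z_1\ge1$. ■

This example satisfies Conditions (C1)–(C3) of Zhang and Tao, whose bound at $\xi=0.2$ tends to zero. It also contradicts the bounds on the marginal risk under arbitrary dependence stated by Lauer (2023).

## 3. Sampling Designs

The effect of the design is measured by how much the intervals $(s_n,t_n)$ overlap when they are stretched forward in time.

**Definition 2** *For an integer $r\ge1$, the $r$-window of $n$ is the open interval $(s_n,s_n+rh_n)$ on its path. Windows on different paths are disjoint. A set of indices is $r$-separated if its $r$-windows are pairwise disjoint. The overlap number $\kappa$ is the least number such that, for every $r$, no point lies in more than $\kappa r$ of the $r$-windows.*

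Clearly $1\le\kappa\le N$, and $\kappa=1$ under independent sampling.

**Lemma 3** *(i) Every set of indices can be partitioned into at most $\min\{\kappa r,N\}$ sets that are $r$-separated.*

*(ii) Under single-path sampling, $\kappa$ is at most the number of distinct values of $h_n$, and*
$$\kappa\le2+2\log_2\frac{\max_nh_n}{\min_nh_n}.$$

Thus $\kappa=1$ when $t_n=nh$, and $\kappa\le2$ for every regular grid in $[T_1,T_2]$, however fine.

## 4. Symmetrization and Deviation Inequalities

This section develops the two tools from which the risk bounds are derived.

### 4.1 Preliminaries

#### 4.1.1 Notations

For $a\ge1$, the $a$th *cell* of $n$ is the interval $(s_n+(a-1)h_n,\,s_n+ah_n]$. Let $X_{n,a}$ be the increment of the path over this cell. Define the ghost samples and their dyadic averages by
$$W_{n,a}:=(Z_{s_n},Z_{s_n}+X_{n,a}),\qquad A_{n,j}f:=2^{-j}\sum_{2^j\le a<2^{j+1}}f(W_{n,a})\quad(j\ge0).$$
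Then $A_{n,0}f=f(W_n)$. Given the path up to $s_n$, the points $W_{n,a}$ are i.i.d. with law $P_n$. They are used only in proofs and need not be observed.

Fix $u\ge0$ and an event $\mathcal E$ of probability at least $e^{-u}$, and write $\widetilde{\mathrm E}:=\mathrm E[\,\cdot\mid\mathcal E]$. Jensen's inequality gives
$$\widetilde{\mathrm E}Y\le\ln\mathrm Ee^Y+u. \tag{2}$$
In particular, if $b\ge1$ and $\mathrm Ee^{\lambda Y}\le b\,e^{\lambda^2v/2}$ for all $\lambda>0$, then
$$\widetilde{\mathrm E}Y\le\sqrt{2v(\ln b+u)}. \tag{3}$$
If $\widetilde{\mathrm E}\Delta_N\le y$ for every such event determined by the paths, then $\Pr\{\Delta_N>y\}\le e^{-u}$. Otherwise $\mathcal E=\{\Delta_N>y\}$ would give a contradiction.

#### 4.1.2 Conditions

Let $\mathcal N_q(\varepsilon)$ be the supremum, over finitely supported probability measures $Q$, of the least size of an $\varepsilon$-cover of $\mathcal F$ in $L_q(Q)$ with centers in $\mathcal F$. Our sharp bound uses the following condition.

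**(H)** There are $d\ge1$ and $p\in(0,2)$ such that $\ln\mathcal N_2(\varepsilon)\le d\varepsilon^{-p}$ for $0<\varepsilon\le1$.

A class of VC dimension or pseudo-dimension $V\ge1$ satisfies (H) with $p=1$ and $d=O(V)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Under (H) we write
$$\theta:=1-p/2,\qquad D:=\lceil d+u\rceil+1,\qquad\mathcal G:=\{f-f':f,f'\in\mathcal F\}.$$
The letter $C$ denotes constants that depend at most on $p$.

### 4.2 Symmetrization

An array of random pairs is *swap-invariant* if its law is unchanged when the two entries of any one pair are exchanged.

**Lemma 4** *Let $\mathcal C$ be $r$-separated. Let $I,I'\subset\{1,\dots,r\}$ be disjoint, with a bijection $a\mapsto a'$ from $I$ to $I'$. Then the array $(W_{n,a},W_{n,a'})_{n\in\mathcal C,\,a\in I}$ is swap-invariant.*

The reason is that addition is commutative. Exchanging two increments inside a window does not move the path outside that window, so the later samples are unaffected.

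### 4.3 Deviation Inequality

The next result compares two nearby dyadic averages for a function chosen after seeing the data.

**Theorem 5** *Assume (H). Let $j\ge0$ and $j'\in\{j+1,j+2\}$, and let $\mathcal C$ be $2^{j+3}$-separated. For every random $\hat g\in\mathcal G$,*
$$\widetilde{\mathrm E}\Big|\sum_{n\in\mathcal C}(A_{n,j}-A_{n,j'})\hat g\Big|\le C\sqrt{D\,2^{-j}|\mathcal C|^{1-\theta}v_{\mathcal C}^{\theta}},\qquad v_{\mathcal C}:=\widetilde{\mathrm E}\sum_{n\in\mathcal C}(A_{n,j}+A_{n,j'})\hat g^2. \tag{4}$$
*Both $\hat g$ and $\mathcal E$ may depend on the paths and on further randomness.*

Summing (4) over all $j$ would lose a factor $\ln N$. To avoid this loss, the proof of Theorem 6 arranges that only $O(\ln D+i)$ values of $j$ matter at the $i$th step of a chaining argument.

## 5. Risk Bounds of Learning Processes for Lévy Processes

We now state the main theorem.

**Theorem 6** *Assume (H). For every Lévy process, every design and every $u\ge0$, with probability at least $1-e^{-u}$,*
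$$\Delta_N\le C\sqrt{\frac{\kappa(d+u)}{N}}\,\ln(1+d+u). \tag{5}$$
*The right-hand side with $u=0$ also bounds $\mathrm E\Delta_N$.*

For a fixed class and a regular grid, one path thus gives the same rate $N^{-1/2}$ as an i.i.d. sample. Without (H), an exponential bound still holds.

**Theorem 7** *Let $0<\xi<1$, suppose that $\mathcal N_1(\xi/16)<\infty$, and put*
$$J:=\big\lceil\log_2\big(512\,\xi^{-2}\ln(2\mathcal N_1(\xi/16))\big)\big\rceil.$$
*For every Lévy process and every design,*
$$\Pr\{\Delta_N>\xi\}\le2\,\mathcal N_1\Big(\frac{\xi}{8J}\Big)\exp\Big\{-\frac{N\xi^2}{64\,\kappa J^2}\Big\}. \tag{6}$$

The number $J$ does not depend on $N$. By (1), the same expression bounds the probability that $\sup_{f,t}|\mathrm E_tf-\mathrm E_Nf|>\widetilde\Sigma_N+\xi$. This has the form of the theorem of Zhang and Tao, with a uniform covering number in place of an expected one. It needs none of their Conditions (C1)–(C3), and it remains true on one path.

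Moving the anchors back in time gives a single-path bound with their deterministic discrepancy. Define
$$\beta(\tau):=\sup_f\sup_{z,z'}|\mathrm Ef(z+Z_\tau)-\mathrm Ef(z'+Z_\tau)|.$$

**Corollary 8** *Assume (H), with losses that depend only on the current state. Let one path be sampled on a grid of step $h$ in $[T_1,T_2]$, where $T_1>0$. For each integer $q\ge1$, with probability at least $1-e^{-u}$,*
$$\sup_{f,t}|\mathrm E_tf-\mathrm E_Nf|\le\Sigma_N^{(*)}+\beta(qh)+C\sqrt{\frac{q(d+u)}N}\,\ln(1+d+u).$$

**Proof.** Take $s_n=\max\{0,t_n-qh\}$. At most $q$ anchors equal zero. Of the remaining $r$-windows, at most $qr$ contain any given point. Hence $\kappa\le2q$. Since $\mathrm E_{t_n}f=\mathrm E[P_nf]$, we have $|P_nf-\mathrm E_{t_n}f|\le\beta(qh)$. Now apply (1) and (5). ■

## 6. Convergence Analysis

In this section, we show that the overlap number is the right measure of a design and examine each factor in (5).

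### 6.1 Asymptotic Convergence

**Theorem 9** *Consider a sequence of single-path designs with $N\to\infty$. Then $\Delta_N\to0$ in probability for every Lévy process and every class with $\mathcal N_1(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $\kappa/N\to0$. Moreover, for the $1/2$-stable subordinator and the class $\{z\mapsto\mathbf 1_{z\le c}:c\in\mathbb Q\}$, every single-path design satisfies*
$$\mathrm E\Delta_N\ge\frac{\kappa}{4N}.$$

For a single function, Azuma's inequality gives convergence for all sampling times. The condition on $\kappa$ is therefore caused entirely by uniformity over the class. It fails, for example, when $t_n=1-2^{-n}$.

### 6.2 Rate of Convergence

**Theorem 10** *The following examples exist under single-path sampling.*

*(i) For all positive integers $d,b,m$ and $N=dbm$, there are a Lévy process, a design with $\kappa\le b$ and $\max h_n/\min h_n=2^{b-1}$, and a class of VC dimension at most $d$ such that*
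$$\mathrm E\Delta_N\ge\frac1\pi\sqrt{\frac{db}{2N}}.$$

*(ii) For every sufficiently large power $N$ of four, there are a Lévy process sampled at $t_n=n$ and a class with $\mathrm E\Delta_N\ge1/12$ that satisfies (H), for every $p\in(0,2)$, with $d=CN(\ln N)^{1-3p/2}$.*

Part (i) shows that, for a fixed VC dimension, the worst-case rate has order exactly $\sqrt{\kappa/N}$. Together with Lemma 3, it also shows that allowing the gaps to differ by a factor $\rho\le2^N$ costs a factor of order $\sqrt{\ln(2\rho)}$.

In part (ii), $\mathrm E\Delta_N$ has order $\sqrt{d/N}\,(\ln d)^{(3p-2)/4}$. Hence the i.i.d. bound $C\sqrt{d/N}$ is false on one path when $p>2/3$. The exponent tends to one as $p\to2$, so (5) has the smallest power of the logarithm that is valid for all $p<2$.

## 7. Conclusion

Ordinary covering numbers control learning from one path of any Lévy process, with effective sample size $N/\kappa$ and no logarithmic loss in $N$. Two questions remain open. We do not know whether the factor $\ln(1+d)$ is needed for VC classes. Also, the examples in Theorem 10 use losses that depend on both $Z_{s_n}$ and $Z_{t_n}$. For losses of the current state alone, Theorem 9 settles when convergence holds, but the dependence of the rate on $\kappa$ might be better.

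## Appendix A. Proofs of Lemmas 3 & 4 and Theorem 5

**Proof of Lemma 3.** (i) On each path, color the windows greedily in the order of their left endpoints. All earlier windows that meet the current one contain a common point just to the right of its left endpoint. Hence at most $\kappa r$ colors are used.

(ii) Suppose that $h_n=h$ and that the $r$-window of $n$ contains $t$. Then $s_n\in(t-rh,t)$. Such anchors are at least $h$ apart, so there are at most $r$ of them. In the same way, at most $2r$ indices with $h_n\in[h,2h)$ have $t$ in their window. Sum over the values of $h_n$, or over their dyadic ranges. ■

**Proof of Lemma 4.** Cut each path at the endpoints of the first $r$ cells of all $n\in\mathcal C$. By separation, each of these cells is one piece. The increments over the pieces are independent, and two cells of the same $n$ have equal length. Exchanging $X_{n,a}$ and $X_{n,a'}$ therefore preserves their joint law.

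No anchor $s_m$ with $m\in\mathcal C$ lies in the open window of $n$. So $Z_{s_m}$ contains both of the exchanged increments or neither, and it is unchanged. Thus the exchange swaps $W_{n,a}$ with $W_{n,a'}$ and fixes all other entries. ■

We use two standard facts.

**(F1)** Suppose that a countable process satisfies $\mathrm Ee^{\lambda(X_g-X_{g'})}\le e^{\lambda^2\rho(g,g')^2/2}$ for all $\lambda$. Let the index set have $\rho$-diameter $R$ and covering numbers $\mathcal N(\varepsilon)$. Then, with probability at least $1-2e^{-x^2}$,
$$\sup_{g,g'}|X_g-X_{g'}|\le C\Big(\int_0^R\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon+xR\Big).$$
This is Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).

**(F2)** Let $Q_m$ be the empirical measure of $m$ i.i.d. points with law $Q$. Then, for every $\eta>0$,
$$\mathrm E\sup_f|Q_mf-Qf|\le2\eta+2\sqrt{2\ln(2\mathcal N_1(\eta))/m}.$$
Under (H), the left-hand side is also at most $C\sqrt{d/m}$ (van der Vaart and Wellner, 1996, Sections 2.3 and 2.14).

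**Proof of Theorem 5.** Let $(U_a,U'_a)_{a\le m}$ be swap-invariant. Put
$$\|g\|^2:=\frac1{2m}\sum_a\big(g(U_a)^2+g(U'_a)^2\big),\qquad Y(\delta):=\sup_{g\in\mathcal G,\ \|g\|\le\delta}\Big|\sum_a\big(g(U_a)-g(U'_a)\big)\Big|.$$
Swaps do not change $\|\cdot\|$. Hence inserting independent Rademacher signs in the sum does not change the law of $Y(\delta)$.

Given the array, the signed process satisfies (F1) with $\rho(g,g')=2\sqrt m\,\|g-g'\|$. The class $\mathcal G$ contains zero and has entropy at most $8d\varepsilon^{-p}$ in $\|\cdot\|$. Consequently, for $\delta\le1$,
$$\Pr\{Y(\delta)>C\sqrt m\,\delta^\theta(\sqrt d+x)\}\le2e^{-x^2}.$$
This extends to $\delta>1$, since then $Y(\delta)=Y(1)$. Conditioning on $\mathcal E$ multiplies probabilities by at most $e^u$, so $\widetilde{\mathrm E}Y(\delta)^2\le CmD\delta^{2\theta}$.

Let $\sigma^2:=\widetilde{\mathrm E}\|\hat g\|^2$, which we may assume positive. Split according to whether $\|\hat g\|\le\sigma$ or $2^{l-1}\sigma<\|\hat g\|\le2^l\sigma$ for some $l\ge1$. The Cauchy–Schwarz and Chebyshev inequalities give
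$$\widetilde{\mathrm E}\Big|\sum_a\big(\hat g(U_a)-\hat g(U'_a)\big)\Big|\le C\sqrt{mD}\sum_{l\ge0}(2^l\sigma)^\theta\,2^{1-l}\le C\sqrt{mD}\,\sigma^\theta, \tag{7}$$
because $\theta<1$.

Finally, divide $\{2^{j'},\dots,2^{j'+1}-1\}$ into two or four sets of size $2^j$, and pair each of them with $\{2^j,\dots,2^{j+1}-1\}$. By Lemma 4, each pairing gives a swap-invariant array, with $m=2^j|\mathcal C|$ and $\sigma^2\le2v_{\mathcal C}/|\mathcal C|$. The sum in (4) is $2^{-j}$ times the average of the corresponding sums in (7). ■

## Appendix B. Proofs of Theorems 6 & 7

**Proof of Theorem 6.** Let $\mathcal E$ be determined by the paths, and put
$$\Omega:=\sqrt{\kappa DN},\qquad \mathsf M(g):=\sum_{n=1}^N\big(g(W_n)-P_ng\big).$$
Choose $\hat f\in\mathcal F$, as a function of the paths, with $|\mathsf M(\hat f)|\ge N\Delta_N/2$. It suffices to prove that $\widetilde{\mathrm E}|\mathsf M(\hat f)|\le C\Omega\ln D$. Since $\Delta_N\le1$, we may assume $N>\kappa D$. Set
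$$j_*:=\log_2(N/\kappa),\qquad\varepsilon_i:=2^{-i},\qquad k_i:=16^iD,\qquad L_i:=\log_2D+8i.$$
Let $M\ge1$ be the least integer with $L_M\ge j_*$. Then $256^{M-1}<N/(\kappa D)$, and therefore
$$\kappa k_M\le16\,\Omega\le16N. \tag{8}$$

*Step 1: one time scale.* Let $S$ be a deterministic set of indices. By Lemma 3, it splits into at most $\min\{8\kappa2^j,N\}$ sets that are $2^{j+3}$-separated. Summing (4) over these sets with the Cauchy–Schwarz and Hölder inequalities gives
$$\widetilde{\mathrm E}\Big|\sum_{n\in S}(A_{n,j}-A_{n,j'})\hat g\Big|\le C\Omega\,\min\{1,2^{(j_*-j)/2}\}\Big(\frac{|S|}N\Big)^{\frac{1-\theta}2}\Big(\frac{v_S}N\Big)^{\frac\theta2}. \tag{9}$$
Here $v_S$ is defined as in (4), and $v_S\le2|S|$.

*Step 2: covers that depend on few points of the paths.* Write $\bar A_j:=N^{-1}\sum_nA_{n,j}$. For $1\le i\le M$, let $Q_i$ be half of $\bar A_0$ plus half of the average of $\bar A_j$ over all $j\ge0$ with $|j-j_*|\le L_i+10$. This probability measure puts deterministic weights on the points $W_{n,a}$.

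Draw $k_i$ independent *labels* $(n,a)$ according to these weights, independently of the paths. Given the paths, the labeled points are i.i.d. with law $Q_i$. Let $\mathcal F_i\subset\mathcal F$ be an $\varepsilon_i$-cover in their empirical $L_2$ norm, chosen as a function of these points only, with $\ln|\mathcal F_i|\le d\varepsilon_i^{-p}$. Let $f_i\in\mathcal F_i$ be nearest to $\hat f$ in that norm.

The class $\{g^2:g\in\mathcal G\}$ satisfies (H) with $32d$ in place of $d$. Applying (F2) conditionally on the paths gives
$$\widetilde{\mathrm E}\,Q_i(\hat f-f_i)^2\le\varepsilon_i^2+C\sqrt{d/k_i}\le C\varepsilon_i^2.$$
Fix $f_0\in\mathcal F$ and let $\mathcal F_0:=\{f_0\}$. Put $f_{M+1}:=\hat f$ and $g_i:=f_i-f_{i-1}$. We have $g_i^2\le2(\hat f-f_i)^2+2(\hat f-f_{i-1})^2$, $(\hat f-f_0)^2\le1$ and $L_{i-1}+10=L_i+2$. Hence, for $1\le i\le M+1$,
$$\widetilde{\mathrm E}\bar A_0g_i^2\le C\varepsilon_i^2,\qquad\sum_{j\ge0:\ |j-j_*|\le L_i+2}\widetilde{\mathrm E}\bar A_jg_i^2\le CL_i\varepsilon_i^2. \tag{10}$$

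*Step 3: conditioning on the covers.* Fix $1\le i\le M$. In Steps 3 and 4 we argue with the labels fixed and then average over them. Fixing the labels does not change the law of the paths or the probability of $\mathcal E$.

Each $W_{n,a}$ is determined by the values of its path at three times. So there is a set $T$ of at most $6k_i$ times, each on a specified path, such that the values $Z_T$ determine $\Gamma:=\mathcal F_i-\mathcal F_{i-1}$. We have $g_i\in\Gamma$ and
$$\ln(2|\Gamma|)+u\le H:=2D\varepsilon_i^{-p}.$$

Discard those $n$ for which $(s_n,t_n)$ meets $T$. There are at most $6\kappa k_i$ of them, and they contribute at most $12\kappa k_i$ to $|\mathsf M(g_i)|$. Let $\sum'$ denote summation over the remaining indices.

For each remaining $n$, let $\tau_n\ge t_n$ be the first point of $T$ strictly after $s_n$ on its path. Let $B_n$ be the conditional law of $W_n$ given $(Z_{s_n},Z_{\tau_n})$. If there is no such point, put $B_n:=P_n$. By the Markov property, $B_n$ is also the conditional law of $W_n$ given $Z_T$, the other paths, and its own path up to $s_n$.

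Split the remaining indices into at most $\kappa$ sets that are $1$-separated, and order each set $\mathcal C$ by path and then by time. Given $Z_T$, for each $g\in\Gamma$ the terms $g(W_n)-B_ng$ are martingale differences along $\mathcal C$. We have $e^{-x}\le1-x/2$ on $[0,1]$ and $e^x\le1+x+x^2$ on $[-1,1]$. Hence, for $0<\lambda\le1/2$, the variables
$$\exp\sum_{n\in\mathcal C}\Big(\tfrac12B_ng^2-g(W_n)^2\Big),\qquad\exp\sum_{n\in\mathcal C}\Big(\pm\lambda\big(g(W_n)-B_ng\big)-\lambda^2B_ng^2\Big)$$
have conditional expectation at most one.

Sum the first of these over $g\in\Gamma$, apply (2), and add over the sets $\mathcal C$. By (8) we have $\kappa H\le32N\varepsilon_i^2$, so (10) gives
$$\widetilde{\mathrm E}\sum\nolimits'B_ng_i^2\le2N\,\widetilde{\mathrm E}\bar A_0g_i^2+2\kappa H\le CN\varepsilon_i^2. \tag{11}$$
Treat the second in the same way, with both signs and with $\lambda:=\Omega\varepsilon_i^{\theta-2}/(8N)$. This choice is allowed because $\lambda^2\le\kappa k_i/(64N)\le1/4$. Since $2-p=2\theta$, we obtain
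$$\widetilde{\mathrm E}\Big|\sum\nolimits'\big(g_i(W_n)-B_ng_i\big)\Big|\le\frac{\kappa H}\lambda+C\lambda N\varepsilon_i^2\le C\Omega\varepsilon_i^\theta. \tag{12}$$

*Step 4: the drift caused by conditioning.* We next bound $\sum'(B_n-P_n)g_i$. Only those $n$ for which $\tau_n$ exists contribute. For these, let $j_n\ge0$ be the largest $j$ with $s_n+(2^{j+1}-1)h_n\le\tau_n$. The cells used by $A_{n,j_n}$ lie in $[s_n,\tau_n]$, and those used by $A_{n,j_n+2}$ lie after $\tau_n$. Write
$$B_n-P_n=(B_n-A_{n,j_n+2})+\sum_{j\ge j_n+2}(A_{n,j}-A_{n,j+1}).$$
By (F2), the supremum over $\mathcal G$ of the remainder of this series tends to zero in $L_1$.

Grouping by $j$ produces two sums at each scale:
$$\sum_{n:\,j_n=j}(B_n-A_{n,j+2})g_i\qquad\text{and}\qquad\sum_{n:\,j_n\le j-2}(A_{n,j}-A_{n,j+1})g_i. \tag{13}$$
The second is bounded by (9). We claim that the first also satisfies (9), with $B_n$ in place of $A_{n,j}$ in the definition of $v_S$.

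To prove the claim, let $\mathcal C\subset\{n:j_n=j\}$ be $2^{j+3}$-separated. Form $Z^*$ by keeping the paths outside the disjoint intervals $(s_n,\tau_n)$, $n\in\mathcal C$, and resampling them inside each interval from the conditional law given the endpoints. Then $Z^*$ has the law of $Z$, and $A^*_{n,j+2}=A_{n,j+2}$ for $n\in\mathcal C$.

If the $a$th cell of $n$ lies in $[s_n,\tau_n]$, exchanging its increment with that of the first cell preserves the law and both endpoint values. Therefore $W^*_{n,a}$ has law $B_n$ given $Z$. Since $g_i$ and $\mathcal E$ are determined by $Z$ and the labels, we get $\widetilde{\mathrm E}A^*_{n,j}g_i^2=\widetilde{\mathrm E}B_ng_i^2$. Jensen's inequality also gives
$$\widetilde{\mathrm E}\Big|\sum_{n\in\mathcal C}(B_n-A_{n,j+2})g_i\Big|\le\widetilde{\mathrm E}\Big|\sum_{n\in\mathcal C}(A^*_{n,j}-A^*_{n,j+2})g_i\Big|.$$
Applying Theorem 5 to $Z^*$ and summing as in Step 1 proves the claim.

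We now add the bounds for (13) over three ranges of $j$.

- For $j>j_*+L_i$, the factor $2^{(j_*-j)/2}$ in (9) gives a total of at most $C\Omega2^{-L_i/2}\le C\Omega\varepsilon_i$.
- For $j<j_*-L_i$, we count the indices. If $j_n\le j$, the $2^{j+2}$-window of $n$ contains a point of $T$. So each sum in (13) has at most $24k_i\kappa2^j=24k_iN2^{j-j_*}$ terms. Using $v_S\le2|S|$, the total is at most $C\Omega\sqrt{k_i2^{-L_i}}\le C\Omega\varepsilon_i$.
- At most $2L_i+1$ values of $j$ remain. By (10) and (11), their quantities $v_S/N$, averaged over the labels, add up to at most $CL_i\varepsilon_i^2$. By concavity of $x\mapsto x^{\theta/2}$, the total is at most $C\Omega L_i\varepsilon_i^\theta$.

Together with Step 3, this gives
$$\widetilde{\mathrm E}|\mathsf M(g_i)|\le C\Omega L_i\varepsilon_i^\theta+12\kappa k_i\qquad(1\le i\le M).$$

*Step 5: the two ends of the chain.* For the last increment, write
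$$\mathsf M(g_{M+1})=\sum_{j\ge0}\sum_{n=1}^N(A_{n,j}-A_{n,j+1})g_{M+1}.$$
Since $L_{M+1}\ge j_*$, the range $j<j_*-L_{M+1}$ is empty. The other two ranges are bounded as above by (9) and (10), with a total of at most $C\Omega L_{M+1}\varepsilon_{M+1}^\theta$.

For the fixed function $f_0$, apply the Azuma–Hoeffding bound and (3) on each of at most $\kappa$ sets that are $1$-separated. This gives $\widetilde{\mathrm E}|\mathsf M(f_0)|\le\Omega$. Using (8), we conclude that
$$\widetilde{\mathrm E}|\mathsf M(\hat f)|\le\Omega+C\Omega\sum_{i\ge1}(\log_2D+8i)2^{-i\theta}+12\kappa\sum_{i=1}^Mk_i\le C\Omega\ln D.\qquad■$$

**Proof of Theorem 7.** Put $\eta:=\xi/(8J)$, $H:=N\xi^2/(64\kappa J^2)$ and $u:=H-\ln(2\mathcal N_1(\eta))$. If $u\le0$, there is nothing to prove. Otherwise, write
$$f(W_n)-P_nf=\sum_{j<J}(A_{n,j}-A_{n,j+1})f+(A_{n,J}-P_n)f.$$

Fix $j<J$ and a $2^{j+2}$-separated set $\mathcal C$. As in the proof of Theorem 5, the sum over $\mathcal C$ at scale $j$ is $2^{-j}$ times an average over two swap-invariant arrays of $m=2^j|\mathcal C|$ pairs. For either array, let $Y:=\sup_f|\sum_a(f(U_a)-f(U_a'))|$. Inserting signs and taking an $\eta$-cover in $L_1$ on the $2m$ points gives
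$$\mathrm Ee^{\lambda(Y-2m\eta)}\le2\mathcal N_1(\eta)\,e^{\lambda^2m/2}.$$
By (3), $\widetilde{\mathrm E}Y\le2m\eta+\sqrt{2mH}$. Summing over at most $4\kappa2^j$ separated sets, scale $j$ contributes at most $2\eta+\sqrt{8\kappa H/N}$ to $\widetilde{\mathrm E}\Delta_N$.

Next let $Y_n:=\sup_f|(A_{n,J}-P_n)f|$. Given the past at $s_n$, its mean is at most $\xi/4$, by (F2) at radius $\xi/16$. The bounded differences inequality then bounds the conditional expectation of $e^{\lambda(Y_n-\xi/4)}$ by $e^{\lambda^22^{-J}/8}$.

Along a $2^{J+1}$-separated set, each $Y_n$ is determined before the next anchor, so these bounds multiply. Applying (3) to at most $2\kappa2^J$ such sets gives $\widetilde{\mathrm E}\sum_nY_n\le N\xi/4+\sqrt{\kappa uN}$. Altogether,
$$\widetilde{\mathrm E}\Delta_N\le\xi/2+4J\sqrt{\kappa H/N}=\xi.$$
Hence $\Pr\{\Delta_N>\xi\}\le e^{-u}$, which is (6). ■

## Appendix C. Proofs of Theorems 9 & 10

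**Proof of Theorem 9.** Sufficiency follows from (6). Since $\Delta_N\le1$, necessity follows from the stated lower bound. To prove that bound, put
$$\Lambda:=\max_{m\le N}\sum_{n\le m}\frac{h_n}{t_m-t_{n-1}}\ge1.$$
Given $t>0$, let $m\ge0$ be the largest index with $t_m<t$. If the $r$-window of $n$ contains $t$, then either $n=m+1$, or $n\le m$ and $h_n/(t_m-t_{n-1})>1/r$. There are at most $1+r\Lambda$ such indices, so $\kappa\le2\Lambda$.

Now let $m$ attain $\Lambda$, and let $c$ decrease to $Z_{t_m}$ through rationals. The subordinator is strictly increasing, so in the limit $f(W_n)-P_nf=0$ for $n>m$. For $n\le m$, the limit is $\mu_{h_n}\big((Z_{t_m}-Z_{t_{n-1}},\infty)\big)$.

With a suitable normalization, $Z_t$ has the law of $t^2/\gamma^2$ for a standard Gaussian $\gamma$. The ratio of two independent standard Gaussians is Cauchy. So the $n$th term has mean
$$\frac2\pi\arctan\frac{h_n}{t_m-t_{n-1}}\ge\frac{h_n}{2(t_m-t_{n-1})}.$$
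Thus $N\,\mathrm E\Delta_N\ge\Lambda/2\ge\kappa/4$. ■

**Proof of Theorem 10(i).** Let $Z_t=(t,Y_t)$, where $Y$ is a real Brownian motion. The design has $d$ consecutive groups. Each group consists of blocks of lengths $2^{-1},\dots,2^{-b}$, in this order, and each block is cut into $m$ equal gaps. Lemma 3 gives $\kappa\le b$.

Let $a(s)$ be the group containing the time $s$, where groups are closed on the left and $a(s)=1$ outside all groups. For $c\in\mathbb Q^d$, let $f_c((s,y),(t,y'))$ be the indicator that
$$\mathbf 1_{y\le c_{a(s)}}=\mathbf 1_{y'>y}.$$
Two points of one group cannot be shattered, so the VC dimension is at most $d$. Also $P_nf_c=1/2$.

Let each $c_a$ decrease to $Y_\tau$, where $\tau$ is the end of group $a$. For a sample of that group, $f_c(W_n)$ then indicates that $Y_{t_n}-Y_{s_n}$ and $Y_\tau-Y_{s_n}$ have the same sign. Their correlation is $\varrho=\sqrt{h_n/(\tau-s_n)}\ge(2m)^{-1/2}$. The signs agree with probability $1/2+\arcsin(\varrho)/\pi$, and hence $\mathrm E\Delta_N\ge1/(\pi\sqrt{2m})$. ■

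**Proof of Theorem 10(ii).** *Construction.* Let $k=2^L$, $N=k^2$ and $K=N^3$. Let $Z_t=(t,Y_t)$, where $Y$ is a compound Poisson process of rate one with jumps uniform on $\{\pm e_1,\dots,\pm e_K\}$. We describe a pair $((s,y),(t,y'))$ by a triple $(a,y,x)$. Here $a$ is $\lfloor s/k\rfloor$ clipped to $\{0,\dots,k-1\}$, and $x=y'-y$ if this vector has norm one, while $x=0$ otherwise.

Call $c=(c_0,\dots,c_{k-1})\in(\mathbb Z^K)^k$ *admissible* if $c_0=0$ and $\|c_a-c_b\|^2\le2k|a-b|$ for all $a,b$. For a dyadic interval $I\subset\{0,\dots,k-1\}$ with $|I|\ge2$, let $w_I(c)$ be the mean of $c_a$ over the right half of $I$ minus its mean over the left half. Let $\phi$ be clipping to $[-1,1]$, and let $\psi(v):=\min\{1,(3-v)_+\}$. For admissible $c$, define
$$f_c(a,y,x):=\psi\Big(\frac{\|y-c_a\|^2}k\Big)\,\phi\Big(\frac1L\sum_{I\ni a}\langle w_I(c),x\rangle\Big).$$
Let $\mathcal F$ consist of the functions $(1+f_c)/2$. Each $c_{a+1}-c_a$ is an integer vector of $\ell_1$ norm at most $2k$, so
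$$\ln|\mathcal F|\le2N\ln(2K+1)\le CNL. \tag{14}$$

*The deviation.* Since $f_c$ is odd in $x$, we have $P_nf_c=0$. With probability tending to one, each interval $(ak,(a+1)k]$ with $0\le a<k$ contains at most $2k$ jumps, and all jumps in $[0,N]$ use distinct coordinates. On this event, $c_a:=Y_{ak}$ is admissible, the factor $\psi$ equals one at every sample, and the increments $X_n:=Y_n-Y_{n-1}$ are orthogonal.

For this $c$, we have $w_I(c)=\sum_n\omega_I(n)X_n$ with deterministic weights $\omega_I(n)\in[0,1]$. These weights vanish unless $\lfloor(n-1)/k\rfloor\in I$, and they sum to $k|I|/2$. Hence $\omega(n):=L^{-1}\sum_I\omega_I(n)$ lies in $[0,1]$, and $\sum_n\omega(n)=N/2$.

On the event above, $f_c(W_n)=\omega(n)$ if $(n-1,n]$ contains exactly one jump, and $f_c(W_n)=0$ otherwise. Therefore $\mathrm E\Delta_N\ge1/(4e)-o(1)\ge1/12$ for large $N$.

*The Gaussian width.* For $V\subset\mathbb R^m$, let $G(V):=\mathrm E\sup_{v\in V}\langle\gamma,v\rangle$, where $\gamma$ is a standard Gaussian vector. The width is translation invariant. By the Sudakov–Fernique inequality, coordinatewise $1$-Lipschitz maps do not increase it. Since $4vv'=(v+v')^2-(v-v')^2$, the coordinatewise products of two subsets $V,V'$ of $[-1,1]^m$ have width at most $C(G(V)+G(V'))$.

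Fix $m\le N^6$ points $(a_r,y_r,x_r)$. We claim that the values of the functions $f_c$ on these points have width at most
$$C\sqrt{Nm}/L. \tag{15}$$
Given $c$, record for each $a$ the first $r$ with $a_r=a$ and $\|y_r-c_a\|^2<3k$, if there is one. There are at most $(m+1)^k$ possible records.

Fix a nonempty record, since the empty one gives only the zero vector. Let $\mathcal A$ be the set of $a$ that it includes, and let $y^a$ be the recorded point for $a$. Only points with $a_r\in\mathcal A$ and $\|y_r-y^{a_r}\|\le2\sqrt{3k}$ can have $f_c\ne0$, so we discard the others.

Expand $\|y_r-c_a\|^2$ around $y^a$. One term does not depend on $c$, and both $\|y_r-y^a\|$ and $\|c_a-y^a\|$ are $O(\sqrt k)$. So the factors $\psi$ have width at most $C\sum_a\sqrt{m_a}\le C\sqrt{km}$, where $m_a$ counts the retained points with $a_r=a$.

For the factors $\phi$, put $\delta_b:=1+\operatorname{dist}(b,\mathcal A)$ and $m_I:=\sum_{a\in I}m_a$. Two admissible sequences with this record differ at $b$ by at most $C\sqrt{k\delta_b}$. Thus $w_I(c)$ ranges over a set of diameter at most $C|I|^{-1}\sum_{b\in I}\sqrt{k\delta_b}$. The width of the factors $\phi$ is at most $L^{-1}$ times the sum of these diameters weighted by $\sqrt{m_I}$, and hence at most
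$$\frac{C\sqrt k}L\sum_b\ \sum_{I\ni b,\ I\cap\mathcal A\ne\emptyset}\sqrt{\frac{\delta_b}{|I|}}\sqrt{\frac{m_I}{|I|}}\le\frac{C\sqrt k}L\sum_b\sqrt{\nu(b)},\qquad\nu(b):=\max_{I\ni b}\frac{m_I}{|I|}.$$
The inequality holds because $\delta_b\le|I|$ in the inner sum, which is therefore geometric.

We finish with Kolmogorov's argument for maximal functions. Maximal dyadic intervals are disjoint, so $|\{b:\nu(b)\ge\lambda\}|\le m/\lambda$. The $l$th largest value of $\nu$ is thus at most $m/l$, and $\sum_b\sqrt{\nu(b)}\le2\sqrt{km}$. Each record therefore has width at most $Ck\sqrt m/L$. By Gaussian concentration, taking the union over all records adds at most $\sqrt{2mk\ln(m+1)}$. This proves (15).

*The entropy.* By (15) and Sudakov's minoration (Vershynin, 2018, Section 7.4), the entropy at radius $\varepsilon$ for the uniform measure on any $N^6$ points is at most $CN/(L\varepsilon)^2$.

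For an arbitrary $Q$, Hoeffding's inequality and (14) give $N^6$ points on which all squared $L_2(Q)$ distances in $\mathcal F$ are reproduced within $N^{-2}$. The entropy bound therefore holds for $Q$ when $\varepsilon\ge2/N$. For smaller $\varepsilon$, it follows from (14). Interpolating with (14), we obtain
$$\ln\mathcal N_2(\varepsilon)\le C\Big(\frac N{L^2\varepsilon^2}\Big)^{p/2}(NL)^{1-p/2}=CNL^{1-3p/2}\varepsilon^{-p}.\qquad■$$
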